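# Temporal Aggregates Generically Identify Linear Non-Gaussian Causal Systems in Continuous Time, with Arbitrary Delays and Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series record only the averages of a process over consecutive windows. We ask what such data reveal about a linear causal system whose lag structure is unrestricted and whose noises are independent with finite means. Our main result concerns continuous time. Each edge may carry an arbitrary finite signed measure of delays, and feedback loops and finitely many hidden variables are allowed. Suppose that the system is stable, that the observed variables have non-Gaussian Lévy noises, and that an explicit nondegeneracy condition holds. Then, for any window length, the distribution of the averages determines the direct effects among the observed variables at every delay, with hidden mediators marginalized out. Competing systems need only be stable. The condition holds for a residual set of stable kernels on every graph that allows self-loops. Discrete time behaves differently. For non-Gaussian sources with nonzero, pairwise non-parallel long-run effects, the step responses are determined exactly up to periodic reorderings, and these can change the causal graph. We also give conditions under which the unknown aggregation factor is identifiable. All results concern population distributions; we prove no estimation rates.

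## 1 INTRODUCTION

Causal interactions are often much faster than the instruments that record them. Output is totaled by quarter and neural activity is averaged over a scan, while the delays that distinguish cause from effect may be a small fraction of one recording window. Causal discovery from such data has to recover a mechanism at a resolution that is never observed.

Gong et al. (2017) gave a positive answer for a first-order vector autoregression (VAR) with independent non-Gaussian noises, no confounders, and a known number $k$ of steps per window. For $k\to\infty$ they derived an instantaneous model, in which self-loops are lost and feedback loops are only partly identifiable. They left the determination of $k$ open. Fan et al. (2024) showed that instantaneous methods can be badly distorted by aggregation when mechanisms are nonlinear. Related guarantees cover subsampled non-Gaussian VARs (Gong et al., 2015; Tank et al., 2019) and VARs with hidden components observed at the causal frequency (Geiger et al., 2015).

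Econometricians have studied the question through second moments (Palm & Nijman, 1984; Anderson et al., 2016). Recently, Mlikota (2026) analyzed the identification of a scalar autoregression of finite order and of its latent frequency. In continuous time, even a first-order system observed at discrete instants suffers from aliasing, which is usually removed by prior restrictions (Phillips, 1973; Hansen & Sargent, 1983; Blevins, 2017).

These linear identifiability results all concern models of finite order. In such a model the behavior inside a window is an extrapolation from finitely many parameters. Work on nonparametric response functions has instead let the sampling interval shrink (Brockwell et al., 2013), or has taken the response as known and estimated the noise (Belomestny et al., 2019). It is thus unclear whether aggregated data themselves contain the fast mechanism, or whether the parametric assumption supplies it.

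We show that in continuous time the data contain it. For a generic stable linear system whose observed variables have non-Gaussian noises, the window averages determine the direct effects among those variables as functions of the delay (Theorems 2 and 3). This includes self-loops, feedback and delays far shorter than a window, and it holds in the presence of hidden confounders. For finite $k$, under a condition that every stable, fully observed non-Gaussian VAR satisfies, we describe the remaining ambiguity exactly (Theorem 1). As a consequence, $k$ is identifiable among nonzero stable non-Gaussian VAR(1) models. Once the lag order is unrestricted, finite $k$ can hide the graph, whereas $k=\infty$ generically does not.

The argument follows the pattern that a single shock leaves in the data, which we call its *trace*. Non-Gaussianity reveals the collection of traces but not their times of occurrence. In continuous time the traces lie on a curve. Continuity orders them, their frequency of occurrence supplies a clock, and a corner in the curve shows which variable was shocked.

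Several ingredients have precedents. Proposition 1 is a version, for infinitely many shocks, of the uniqueness theorems behind overcomplete independent component analysis (Kagan et al., 1973; Eriksson & Koivunen, 2004). It rests on an identity that generalizes a relation among mixing columns used by Gong et al. (2017). Rupniewski (2021) recovered a periodic signal from the curve formed by its randomly timed sample trains, and an ordering ambiguity like ours arises in super-resolution alignment (Bendory et al., 2022). In our setting infinitely many shocks overlap, and none is observed separately. The genericity proof uses a dimension count in the manner of Sauer et al. (1991).

## 2 TRACES OF SHOCKS IN AGGREGATED DATA

### 2.1 LINEAR SYSTEMS AT ANY CAUSAL FREQUENCY

Take the window length as the unit of time. For finite $k$, let $\mathbb T_k=k^{-1}\mathbb Z$, and let $\lambda_k$ give mass $1/k$ to each of its points. For $k=\infty$, let $\mathbb T_k=\mathbb R$ with Lebesgue measure $\lambda_k$. A *linear system* with $N$ sources is

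$$x(s)=\sum_{j=1}^N\int\psi_j(s-v)\,dL_j(v),\qquad s\in\mathbb T_k. \tag{1}$$

The impulse responses $\psi_j:\mathbb T_k\to\mathbb R^n$ are bounded, integrable and zero at negative lags. The sources $L_j$ are independent and have finite means. For finite $k$ each has i.i.d. increments on the grid, called shocks, and for $k=\infty$ each is a Lévy process. Deterministic noise counts as Gaussian. We observe

$$\tilde x_t=\int_{(t-1,t]}x\,d\lambda_k+\xi_t,\qquad t\in\mathbb Z, \tag{2}$$

where $\xi$ is an unknown Gaussian process, possibly zero, independent of the sources. It can represent measurement error or further confounding.

Define the step response and the long-run response by

$$G_j(u)=\int_{(-\infty,u]}\psi_j\,d\lambda_k,\qquad b_j=G_j(\infty).$$

A unit shock of source $j$ at time $s$ adds to the running total of the data the sequence

$$c_j(s)=\big(G_j(t-s)\big)_{t\in\mathbb Z}, \tag{3}$$

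its *trace*. Traces belong to the separable Banach space $E$ of sequences $y$ in $\mathbb R^n$ that tend to $0$ at $-\infty$ and to a limit $y_\infty$ at $+\infty$, with the supremum norm. Write $\Delta y_t=y_t-y_{t-1}$ and $(Sy)_t=y_{t-1}$. Then

$$c_j(s)_\infty=b_j,\qquad c_j(s+1)=Sc_j(s),\qquad \int\Delta c_j(s)_0\,\lambda_k(ds)=b_j. \tag{4}$$

The first identity is special to aggregation: the total effect of a shock does not depend on when it occurs.

Let $\Lambda_j$ be the image of $\lambda_k$ under $c_j$. If $b_j\ne0$, then $c_j$ is a proper map. Indeed, as $s\to\pm\infty$ its coordinates tend to those of a constant sequence, and no constant sequence has both limits $0$ and $b_j$. So $\Lambda_j$ is locally finite and its support is the closed set $\Gamma_j=c_j(\mathbb T_k)$. For $k=\infty$, the map $c_j$ is also continuous.

Let $K_j$ be the logarithm of the characteristic function of $L_j$ over one unit of time. It is defined and Lipschitz near zero. For finitely supported $\eta$ with small entries,

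$$\log\mathbb E\,e^{i\sum_t\eta_t^\top\tilde x_t}=\sum_j\int K_j\Big(\sum_t\eta_t^\top\Delta y_t\Big)\Lambda_j(dy)+Q(\eta), \tag{5}$$

where $Q$ is a polynomial of degree at most two that comes from $\xi$. For $k=\infty$, this holds for all finitely supported $\eta$.

### 2.2 CAUSAL SYSTEMS WHEN $k=\infty$

A *delay system* on $N$ variables is

$$dX(s)=\Big(\int_{[0,\infty)}\alpha(du)\,X(s-u)\Big)ds+dL(s), \tag{6}$$

where $\alpha$ is an $N\times N$ matrix of finite signed measures and $L$ has independent Lévy components with finite means. The entry $\alpha_{il}$ describes the influence of variable $l$ on variable $i$ at each delay. The case $\alpha=-B\delta_0$ is the limit of a VAR(1) with transition matrix $I-B/k$. Thus our $k=\infty$ refines time within a window of arbitrary fixed length, whereas Gong et al. (2017) hold the transition matrix fixed as $k$ grows.

Writing hats for Laplace transforms, call $\alpha$ *stable* if $\det(zI-\hat\alpha(z))\neq0$ for $\operatorname{Re}z\ge0$. The resolvent $R$ is defined by $R=0$ on $(-\infty,0)$, $R(0)=I$ and $\dot R=\alpha*R$. For stable $\alpha$ it is integrable, with $\hat R=(zI-\hat\alpha)^{-1}$ (Gripenberg et al., 1990, Chapter 3). Hence $\dot R$ is integrable, $R$ is bounded, and $R$ is Lipschitz on $[0,\infty)$. We consider the stationary solution $X(s)=\int R(s-v)\,dL(v)$.

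Only the variables $O=\{1,\dots,n\}$ are observed, through (2). The rest form the hidden set $H$. This is a linear system with $\psi_j=R_{O,j}$. With $\mathbf e_j$ denoting the $j$th unit vector,

$$\psi_j(0)=\mathbf e_j\quad(j\le n),\qquad \psi_j(0)=0\quad(j>n). \tag{7}$$

Our target is the kernel $\alpha^O$ of *direct effects among the observed variables*, defined for large $\operatorname{Re}z$ by

$$\hat\alpha^O=\hat\alpha_{OO}+\hat\alpha_{OH}(zI-\hat\alpha_{HH})^{-1}\hat\alpha_{HO}=zI-(\hat R_{OO})^{-1}. \tag{8}$$

It collects the paths whose intermediate nodes are all hidden, and it contains no contribution from confounding. If nothing is hidden, $\alpha^O=\alpha$.

## 3 IDENTIFIABILITY OF CAUSAL RELATIONS

Two systems are *equivalent* if their series (2) have the same distribution. Primes refer to the second system. A source is *active* if it is non-Gaussian and $b_j\ne0$.

Given two systems, choose $h\in\mathbb R^n$ with $\beta_j=h^\top b_j\ne0$ for every active source of either one. To *normalize* them is to replace $(\psi_j,L_j)$ by $(\psi_j/\beta_j,\beta_jL_j)$ for each active source. All our identifiability results start from the following fact.

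**Proposition 1.** *For two equivalent normalized linear systems, with any $k,k'\in\{1,2,\dots,\infty\}$, there are nonzero complex numbers $a_j,a_l'$ such that*

$$\sum_{j\text{ active}}a_j\Lambda_j=\sum_{l\text{ active}}a_l'\Lambda_l' \tag{9}$$

*on every Borel set on which these measures are finite. If $k=k'=\infty$, the numbers can be taken positive.*

Proofs are collected in the Appendix.

### 3.1 IDENTIFIABILITY WITH UNKNOWN $k$

We first assume the following.

*A1.* All sources are non-Gaussian, and the vectors $b_j$ are nonzero and pairwise non-parallel.

Consider a fully observed VAR with summable coefficients $A_1,A_2,\dots$ and independent noises. It is stable if $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$. The $b_j$ are then the columns of $k^{-1}(I-\sum_iA_i)^{-1}$, so A1 requires only non-Gaussianity.

**Theorem 1.** *Let two equivalent linear systems satisfy A1. Then $N=N'$, and after relabeling and rescaling the sources, $\Lambda_j=\Lambda_j'$ for every $j$. Furthermore:*

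*(i) $k=\infty$ if and only if $k'=\infty$. If both are finite, and each system has a shock whose trace is shared by no other shock of the same source, then $k=k'$.*

*(ii) If $k=k'<\infty$, then $G_j'=G_j\circ\pi_j$ on $\mathbb T_k$, for bijections $\pi_j$ of $\mathbb T_k$ satisfying $\pi_j(u+1)=\pi_j(u)+1$. Conversely, every such reordering that vanishes at negative lags gives an equivalent system.*

*(iii) If no entry of any $\psi_j$ or $\psi_j'$ changes sign, then $G_j'$ is a time translate of $G_j$ for every $j$.*

**Corollary 1.** *Consider stable, fully observed VARs with independent non-Gaussian noises of finite mean and $A_1\neq0$. Among those of order one, $k$ is identifiable. Among those of any order, finite or infinite, with nonnegative coefficients, both $k$ and all the $A_i$ are identifiable.*

### 3.2 IDENTIFIABILITY WHEN $k=\infty$

For a delay system, we place the following assumptions on the true model only.

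*A2.* The noises $L_1,\dots,L_n$ of the observed variables are non-Gaussian.

*A3.* For each $j\le n$, we have $b_j\ne0$, and no trace $c_j(s)$ is a multiple of a trace $c_l(s')$ with $l\le N$ and $(l,s')\ne(j,s)$.

*A4.* For each $j\le n$ and $s\in(0,1]$, there is an integer $t\ge0$ with $\psi_j(s+t)\ne0$.

A3 says that a shock to an observed variable cannot be imitated exactly by another shock. A4 says that moving the shock slightly changes its trace to first order.

**Theorem 2.** *Let a stable delay system satisfy A2–A4. Let any other stable delay system with the same observed variables be equivalent to it. The second system may have any finite number of hidden variables and any Gaussian term $\xi'$. Then*

$$R'_{OO}=R_{OO}\qquad\text{and}\qquad\alpha'^{\,O}=\alpha^O.$$

*Moreover, no linear system with finite $k'$ is equivalent to the first system.*

No permutation, scaling or time shift is left undetermined. The next result gives conditions that are easy to check.

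**Proposition 2.** *A stable delay system satisfies A3 and A4 if, for each $j\le n$, the vector $b_j$ is nonzero and not a multiple of any other $b_l$, and one of the following holds:*

*(a) some entry of $\psi_j$ is strictly positive at all large lags, or strictly negative at all large lags;*

*(b) $e^{\rho u}\psi_j(u)-\operatorname{Re}(ve^{i\omega u})\to0$ as $u\to\infty$, for some $\rho>0$, $v\in\mathbb C^n\setminus\{0\}$ and $\omega\notin\pi\mathbb Z$.*

Without hidden variables the condition on $b_j$ is automatic, because $\hat R(0)$ is invertible. Condition (a) holds whenever the graph is acyclic apart from self-loops $\alpha_{jj}=-d_j\delta_0$, since then $R_{jj}(u)=e^{-d_ju}$. So, under A2, every stable, fully observed system of this kind is identifiable, whatever the signs and delays on its edges.

The assumptions also hold generically on arbitrary graphs. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

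**Theorem 3.** *Fix $1\le n\le N$ and any directed graph on $N$ nodes that contains all self-loops. Consider the kernels $\alpha$ that vanish off its edges, with the total variation norm. The stable kernels form a nonempty open set, and A3 and A4 hold on a residual, hence dense, subset of it.*

## 4 WHAT CANNOT BE RECOVERED

### 4.1 THE GRAPH, WITH FINITE $k$ AND UNKNOWN ORDER

Index the steps by $m$, let $k=3$, and take the chain

$$x_{1,m}=e_{1,m},\qquad x_{2,m}=px_{1,m-1}+e_{2,m},\qquad x_{3,m}=qx_{2,m-1}+e_{3,m},$$

with $pq\ne0$. Form a second model by adding

$$pq\,(x_{1,m-1}-2x_{1,m-2}+x_{1,m-3})$$

to the third equation. This is a stable VAR(3) with the additional edge $1\to3$.

Source 1 contributes to the sum of $x_3$ over steps $3t-2,3t-1,3t$ the amounts

$$pq\,(e_{1,3t-4}+e_{1,3t-3}+e_{1,3t-2})\quad\text{and}\quad pq\,(e_{1,3t-5}+e_{1,3t-3}+e_{1,3t-1})$$

in the first and second model, respectively. Exchanging $e_{1,3t-2}$ with $e_{1,3t-1}$ for every $t$ turns one into the other. It leaves the window sums of $x_1$ and $x_2$ unchanged. The two models are therefore equivalent for every choice of noise laws, although their graphs differ. This is an instance of Theorem 1(ii).

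### 4.2 DELAYS, IN A DEGENERATE SYSTEM

A3 and A4 cannot both be omitted from Theorem 2. Let $n=N=1$, and let $\chi\ne0$ be smooth and supported in $[0,1/4]$. For $\tau\in[1/4,3/4]$ put

$$R_\tau(u)=R_0(u)+\varepsilon\dot\chi(u-\tau),\qquad R_0(u)=(1-4u)_+,\qquad u\ge0.$$

The step response equals $1/8$ from lag $1/4$ onward, except for a bump at lag $\tau$. A trace is determined by the window in which the shock falls and by one value $G_\tau(u)$ with $u\in[0,1)$. The distribution of this value under uniform $u$ does not depend on $\tau$. By (5), all these systems are equivalent.

For small $\varepsilon$, they are stable delay systems. To see this, note that

$$\hat R_0(z)=z^{-1}\Big(1-\int_0^1e^{-zv/4}\,dv\Big),\qquad \hat R_0(0)=1/8,$$

has no zeros in $\operatorname{Re}z\ge0$, and that $(z+1)\hat R_0(z)\to1$ at infinity there. So for small $\varepsilon$ the function $(z+1)\hat R_\tau=1+\hat f$ has no zeros there either. Here $f=\dot R_\tau+R_\tau$ is integrable and of bounded variation.

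The Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2) gives $(1+\hat f)^{-1}=1+\hat g$ with $g$ integrable. Since $g=-f-f*g$, it also has bounded variation. Hence

$$\hat\alpha_\tau=z-1/\hat R_\tau=-1-(z+1)\hat g$$

is the transform of a finite measure. This kernel is stable and has resolvent $R_\tau$.

## 5 CONCLUSION

For generic stable linear systems in continuous time, with non-Gaussian noise at the observed variables, window averages determine the direct effects among those variables at every delay. Neither a finite-order model nor the absence of confounders is needed. In discrete time, under A1, the responses are determined up to periodic reorderings, and the aggregation factor is identifiable when some shock has a unique trace.

Genericity here is meant in the sense of Baire, and the proofs use the exact distribution of the data. They give no bound on the sample size, which we expect to grow quickly with the window length and the desired resolution. Finding estimators and sharp rates is the natural next problem.

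## APPENDIX: PROOFS

### A.1 PROOF OF PROPOSITION 1

Move all Gaussian sources into $\xi$ and $\xi'$. For finitely supported $\eta$, the function

$$f_j^\eta(s)=\sum_t\eta_t^\top\Delta c_j(s)_t$$

is bounded and $\lambda_k$-integrable. Let $\eta^M_t=h$ for $|t|\le M$ and $\eta^M_t=0$ otherwise. Then

$$f_j^{\eta^M}(s)=h^\top\big[G_j(M-s)-G_j(-M-1-s)\big]$$

is bounded uniformly in $M$ and $s$. As $M\to\infty$, it converges pointwise to $h^\top b_j$. This limit is $1$ for active sources and $0$ for the remaining ones.

*Step 1: a constant background.* Choose $\delta>0$, independent of $M$ and $\eta$, so that (5) applies in both systems to $w\eta^M+\varepsilon\eta$ whenever $|w|<\delta$ and $\varepsilon$ is small, depending on $\eta$. The two expressions (5) are continuous logarithms of the same function and vanish at the origin, so they agree. Subtract their values at $\varepsilon=0$. The Gaussian terms then contribute an affine function of $w$.

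Since $K_j$ is Lipschitz near zero, each remaining integrand is bounded by $C|\varepsilon f_j^\eta|$. Let $M\to\infty$ by dominated convergence. Sources with $b_j=0$ give terms independent of $w$, and pointwise limits of affine functions are affine. Therefore

$$\sum_j\int\big[K_j(w+\varepsilon f_j^\eta)-K_j(w)\big]d\lambda_k-\sum_l\int\big[K_l'(w+\varepsilon f_l'^{\,\eta})-K_l'(w)\big]d\lambda_{k'} \tag{10}$$

is affine in $w\in(-\delta,\delta)$. From here on, sums run over active sources.

*Step 2: moments.* Let $\varphi$ be smooth with compact support in $(-\delta,\delta)$. The integral of (10) against $\varphi^{(2)}(w)$ vanishes. The function

$$a\mapsto\int K_j(w+a)\varphi^{(2)}(w)\,dw=\int K_j(w)\varphi^{(2)}(w-a)\,dw$$

is smooth near zero. Because $f_j^\eta$ is bounded and integrable, we can differentiate $r\ge1$ times in $\varepsilon$ at zero. This gives

$$\sum_ja_j^{(r)}\int(f_j^\eta)^r\,d\lambda_k=\sum_la_l'^{(r)}\int(f_l'^{\,\eta})^r\,d\lambda_{k'},\qquad a_j^{(r)}=\int K_j\,\varphi^{(r+2)}\,dw,$$

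with $a_l'^{(r)}$ defined likewise.

By polarization, the $r$th power may be replaced by a product of $r$ factors with different $\eta$. Keep $d\ge1$ of these arbitrary, take $\eta^M$ in the others, and let $M\to\infty$. Dominated convergence gives

$$\sum_ja_j^{(r)}\int P\,d\Lambda_j=\sum_la_l'^{(r)}\int P\,d\Lambda_l' \tag{11}$$

for every monomial $P$ of degree $1\le d\le r$ in the entries of the $\Delta y_t$.

*Step 3: from moments to measures.* Let $V_r$ be the space of all coefficient vectors that satisfy (11) for every monomial of degree between $1$ and $r$. These are decreasing subspaces of a finite-dimensional space, and they do not depend on $\varphi$. So they are constant from some even $r\ge2$ onward. Fix this $r$, and put $a_j=a_j^{(r)}$ and $a_l'=a_l'^{(r)}$. Then (11) holds for all monomials of positive degree.

For each $t$, the complex measure

$$|\Delta y_t|^2\Big(\sum_ja_j\Lambda_j-\sum_la_l'\Lambda_l'\Big)(dy)$$

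is finite, has bounded support, and has all moments zero. By the Weierstrass theorem, its finite-dimensional marginals in the variables $\Delta y$ vanish. These variables generate the Borel sets of $E$, so the measure is zero. Every trace of an active source has some $\Delta y_t\ne0$. This proves (9).

*Step 4: the coefficients.* The linear functional $\varphi\mapsto a_j$ can vanish identically only if $K_j$ is a polynomial on $(-\delta,\delta)$. A characteristic function that is analytic near zero is analytic on the whole real line. It would therefore be the exponential of a polynomial everywhere, and hence Gaussian by Marcinkiewicz's theorem (for both facts, see Lukacs, 1970, Chapter 7). So the finitely many functionals are all nonzero, and some $\varphi$ avoids all their kernels.

If $k=k'=\infty$, choose instead a $\varphi$ whose Fourier transform $\mathcal F\varphi(z)=\int e^{iwz}\varphi(w)\,dw$ is strictly positive. One such function is the autocorrelation of a small real bump function, multiplied by $e^{-w^2}$. The Lévy–Khintchine formula gives

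$$a_j=(-1)^{(r+2)/2}\int z^{r+2}\,\mathcal F\varphi(z)\,\nu_j(dz),$$

where $\nu_j\ne0$ is the Lévy measure of the normalized source. The same formula holds for $a_l'$. All coefficients are thus nonzero with a common sign, which we remove. ∎

### A.2 PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Normalize both systems. By A1, the $b_j$ are distinct within each system. By (4), $\Lambda_j$ is carried by $\{y:y_\infty=b_j\}$. Restricting (9) to such sets matches the sources bijectively and gives $a_j\Lambda_j=a_j'\Lambda_j'$. By (4) again, $h^\top\Delta y_0$ has integral one under both measures. Hence $a_j=a_j'$ and $\Lambda_j=\Lambda_j'$.

(i) For finite $k$, the support $\Gamma_j$ is countable. For $k=\infty$, it is connected and has more than one point, so it is uncountable. For finite $k$, every atom has mass at least $1/k$, and a trace belonging to a single shock has mass exactly $1/k$. The smallest atom among the $\Lambda_j$ therefore determines $k$.

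(ii) Each $y\in\Gamma_j$ has the same finite number of preimages under $c_j$ and $c_j'$. Its shifts $S^my$ are all distinct, because $y$ has different limits at $\pm\infty$. Choose one $y$ in each shift orbit, match its two sets of preimages, and extend the matching by integer translations. This gives a bijection $\sigma$ of $\mathbb T_k$ with $\sigma(s+1)=\sigma(s)+1$ and $c_j'=c_j\circ\sigma$. The coordinate $t=0$ yields $G_j'=G_j\circ\pi_j$ with $\pi_j(u)=-\sigma(-u)$.

Conversely, such a $\pi_j$ moves points by a bounded amount, so $G_j\circ\pi_j$ has summable increments. The corresponding $\sigma$ merely permutes the i.i.d. shocks of source $j$, which leaves the distribution of the data unchanged.

(iii) Fix $j$. Each entry of $G_j$ and $G_j'$ is monotone, in the direction given by the corresponding entry of $b_j=b_j'$. After flipping signs, we may take all entries to be nondecreasing. As functions on $\mathbb R$, both are right-continuous. They send Lebesgue measure to the same measure, namely the marginal of $\Lambda_j$ at $t=0$.

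Let $g$ and $g'$ be the sums of their entries. Both increase from $0$ to the same limit $B>0$. For $0<y_1<y_2<B$, the increment of the generalized inverse $y\mapsto\inf\{u:g(u)>y\}$ from $y_1$ to $y_2$ equals the length of $\{u:y_1<g(u)\le y_2\}$. The same number is obtained for $g'$. Hence $g(u)=g'(u+\tau)$ for some $\tau$.

For almost every $u$, the point $G_j(u)$ lies in the range of $G_j'$. By monotonicity, a point of that range is determined by the sum of its entries. So $G_j(u)=G_j'(u+\tau)$ almost everywhere, and by right-continuity everywhere. ∎

*Proof of Corollary 1.* For a VAR(1) with matrix $A\ne0$, choose $j$ with $A\mathbf e_j\ne0$. For integers $m\ge0$,

$$kG_j(m/k)=(I-A)^{-1}(I-A^{m+1})\mathbf e_j.$$

If this equals $kG_j(0)=\mathbf e_j$ for some $m>0$, then $(I-A^m)A\mathbf e_j=0$, contrary to stability. Also $G_j=0$ at negative lags. So the shock at time zero has a unique trace, and Theorem 1(i) applies.

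With nonnegative coefficients, the impulse responses are nonnegative, and Theorem 1(iii) applies. The first jump of $G_j$ is at lag zero and in direction $\mathbf e_j$, which fixes the labels and the translations. Since $A_1\ne0$, the smallest positive lag at which some $G_j$ jumps is $1/k$. Thus $k=k'$, and $\psi_j(0)=\mathbf e_j$ fixes the scales. The impulse responses determine the $A_i$. ∎

### A.3 PROOF OF THEOREM 2

Normalize both systems and fix $j\le n$. This source is active by A2 and A3. By A3, the map $c_j$ is injective, and $\Gamma_j$ is disjoint from the curves of the other active sources. Being continuous and proper, $c_j$ is a homeomorphism onto $\Gamma_j$.

On $\Gamma_j$, the left side of (9) is $a_j\Lambda_j$, which is nonzero and has no atoms. If $k'$ were finite, the right side would be purely atomic. This proves the last assertion. From now on the second system is a delay system, and the coefficients in (9) are positive.

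*Step 1: competing curves are reparametrizations.* The supports of the two sides of (9) agree, so $\bigcup_l\Gamma_l=\bigcup_l\Gamma_l'$, with unions over active sources. The set $\Gamma_j$ is both open and closed in this union. Some $\Gamma_l'$ meets $\Gamma_j$, and any that does is contained in it, by connectedness.

Fix such an $l$ and write $c_l'=c_j\circ\pi$, where $\pi:\mathbb R\to\mathbb R$ is continuous. By (4) and injectivity, $\pi(s+1)=\pi(s)+1$, so $\pi$ is onto. Since $a_l'\Lambda_l'\le a_j\Lambda_j$ on $\Gamma_j$, there is a constant $C$ with

$$|\pi^{-1}(I)|\le C|I|\quad\text{for every bounded interval }I. \tag{12}$$

*Step 2: the true curve has corners at the integers.* The response $\psi_j$ is Lipschitz on $[0,\infty)$ and zero at negative lags. So $c_j$ has one-sided derivatives in $E$ at every $p$, namely

$$D_\pm c_j(p)=-\big(\psi_j((t-p)\mp)\big)_{t\in\mathbb Z},$$

where $\psi_j(u\mp)$ denotes the limit from the left or right. For $p\notin\mathbb Z$ they coincide, and they are nonzero by A4.

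For $p\in\mathbb Z$, (7) shows that the first nonzero entry of $D_-c_j(p)$ is $-\mathbf e_j/\beta_j$, at $t=p$. The sequence $D_+c_j(p)$ vanishes for $t\le p$, and is nonzero by A4 with $s=1$. The two derivatives are therefore linearly independent at integers.

The same formula applies to the second system. It shows that $c_l'$ is differentiable off $\mathbb Z$, and differentiable everywhere if $l>n$.

*Step 3: a smooth curve cannot pass through a corner.* Suppose that $c_l'$ has derivative $d$ at $s_0$. Put $p=\pi(s_0)$ and $D_\pm=D_\pm c_j(p)$. We claim that $p\notin\mathbb Z$, and that $\pi$ has a nonzero derivative at $s_0$.

If $d=0$, then $\pi(s)-p=o(|s-s_0|)$, because both $D_\pm$ are nonzero. An interval of radius $\rho$ about $s_0$ would be mapped into one of radius $o(\rho)$, contradicting (12). So $d\ne0$.

Let $s\downarrow s_0$ along a sequence on which $\pi(s)-p$ has constant sign. This shows that $d$ is a positive multiple of $D_+$ or of $-D_-$. Letting $s\uparrow s_0$ shows the same for $-d$. The vectors $d$ and $-d$ cannot be positive multiples of the same vector. Hence $D_+$ and $D_-$ are parallel, and $p\notin\mathbb Z$ by Step 2. Finally,

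$$\frac{c_l'(s)-c_l'(s_0)}{s-s_0}=\frac{\pi(s)-p}{s-s_0}\,\big(D_++o(1)\big),$$

so $\pi$ has a nonzero derivative at $s_0$.

*Step 4: the label and the time origin.* Since $\pi$ is onto, it takes an integer value at some $s_0$. By Step 3, $c_l'$ is not differentiable there. So $l\le n$ and $s_0\in\mathbb Z$, and consequently $m=\pi(0)$ is an integer.

On $(0,1)$, the derivative of $\pi$ exists and never vanishes, so $\pi$ is strictly monotone there. As $\pi(s+1)=\pi(s)+1$, it is an increasing homeomorphism of $\mathbb R$. The nonzero vector $D_-c_l'(0)$ is therefore a positive multiple of $D_-c_j(m)$.

The first nonzero entry of the former is at $t=0$ and is parallel to $\mathbf e_l$. That of the latter is at $t=m$ and is parallel to $\mathbf e_j$. Thus $m=0$ and $l=j$.

*Step 5: the clock.* We have shown that $\Gamma_j'$ is the only curve of the second system that meets $\Gamma_j$. So (9) gives $a_j\Lambda_j=a_j'\Lambda_j'$, which says that $|\pi^{-1}(I)|$ is a fixed multiple of $|I|$. The increasing map $\pi$ is then affine. Since $\pi(0)=0$ and $\pi(1)=1$, it is the identity.

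The normalized step responses therefore agree, that is,

$$R'_{O,j}/\beta_j'=R_{O,j}/\beta_j.$$

Evaluating at lag zero gives $\beta_j'=\beta_j$. As $j\le n$ was arbitrary, $R'_{OO}=R_{OO}$. By (8) and the uniqueness of Laplace transforms, $\alpha'^{\,O}=\alpha^O$. ∎

### A.4 PROOF OF PROPOSITION 2

Suppose that $c_j(s)=\kappa c_l(s')$. Taking limits gives $b_j=\kappa b_l$, so $l=j$ and $\kappa=1$. If $s\ne s'$, we would have

$$\int_{t-s'}^{t-s}\psi_j(u)\,du=0\qquad\text{for all }t\in\mathbb Z.$$

Under (a), this fails for large $t$, and A4 is immediate.

Under (b), put $\mu=-\rho+i\omega$. The integral multiplied by $e^{\rho t}$ equals $\operatorname{Re}(v_1e^{i\omega t})+o(1)$, where

$$v_1=v\,(e^{-\mu s}-e^{-\mu s'})/\mu.$$

This vector is nonzero because $\rho>0$. Since $\omega\notin\pi\mathbb Z$, the average of $|\operatorname{Re}(v_1e^{i\omega t})|^2$ over $t=1,\dots,T$ tends to $|v_1|^2/2$. So the integrals cannot all vanish. The same argument applied to $e^{\rho t}\psi_j(s+t)$ gives A4. ∎

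### A.5 PROOF OF THEOREM 3

The kernel $-\delta_0I$ is stable. If $\alpha$ is stable and $\gamma$ is small in total variation, then $\alpha+\gamma$ is stable, with resolvent

$$R+R*\gamma*R+R*\gamma*R*\gamma*R+\cdots.$$

The series converges in $L^1$ and uniformly. So the stable set is open, and $R$ is continuously differentiable in $\alpha$ in both norms, with derivative $R*\gamma*R$.

The condition $b_j\ne0$ is open. It is also dense. Indeed, for the kernel $\alpha-\varepsilon\delta_0I$, the $j$th entry of $b_j$ is $[(\varepsilon I-\hat\alpha(0))^{-1}]_{jj}$, a rational function of $\varepsilon$ that is not identically zero.

Every other failure of A3 or A4 has the form $F(\alpha,p)=0$ for some $p\in\mathcal P$, in one of finitely many cases:

- For A3, with $j\le n$ and $l\le N$, take $F=\big(G_j(t-s)-\kappa G_l(t-s')\big)_{t\in\mathbb Z}$ and $p=(s,s',\kappa)\in\mathbb R^3$, where $s\ne s'$ is required if $l=j$.
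- For A4, with $j\le n$, take $F=\big(\psi_j(s+t)\big)_{t\ge0}$ and $p=s\in(0,1]$.

Each $\mathcal P$ is a countable union of compact sets. Each coordinate of $F$ is locally Lipschitz in $p$, locally uniformly in $\alpha$. Its derivative in $\alpha$ along any fixed direction is jointly continuous in $(\alpha,p)$.

*Step 1: four independent perturbations.* Perturb the self-loop at $j$ in the direction $\gamma_\tau=\delta_\tau\mathbf e_j\mathbf e_j^\top$, where $\tau\ge0$. The derivative of $F$ is the sequence $t\mapsto W(t-\tau)$. In the two cases, respectively,

$$W=G_j*\big[R_{jj}(\cdot-s)-\kappa R_{jl}(\cdot-s')\big],\qquad W=(\psi_j*R_{jj})(\cdot+s).$$

The bracket is not zero, since it has a jump at $s$. Indeed, $R_{jl}$ is continuous on $\mathbb R$ if $l\ne j$, and $s'\ne s$ if $l=j$. In both cases $W$ is continuous and vanishes on a left half-line. It is not identically zero, because its Laplace transform is a product of analytic functions that are not identically zero.

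Choose $\tau$ large and such that $t\mapsto W(t-\tau)$ is nonzero on the integers and vanishes for $t<0$. The sequences for $\tau,\tau+1,\tau+2,\tau+3$ have their first nonzero entries at different positions, so they are linearly independent. Put $\gamma(\varepsilon)=\sum_{i=0}^3\varepsilon_i\gamma_{\tau+i}$ for $\varepsilon\in\mathbb R^4$. Then some four scalar coordinates $F_4$ of $F$ have an invertible derivative with respect to $\varepsilon$.

*Step 2: a dimension count.* Fix a stable $\alpha_0$, a compact set $\mathcal C\subset\mathcal P$, and $p_0\in\mathcal C$. Apply Step 1 at $(\alpha_0,p_0)$. By continuity, there are an open ball $U$ about $\alpha_0$, a compact neighborhood $\mathcal C_0$ of $p_0$ in $\mathcal C$, and $c>0$ such that

$$|F_4(\alpha+\gamma(\varepsilon),p)-F_4(\alpha+\gamma(\varepsilon'),p)|\ge c|\varepsilon-\varepsilon'|$$

whenever $p\in\mathcal C_0$ and both kernels lie in $U$.

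Fix $\alpha\in U$. If $F$ vanishes at $(\alpha+\gamma(\varepsilon),p)$ and at $(\alpha+\gamma(\varepsilon'),p')$, with both kernels in $U$ and $p,p'\in\mathcal C_0$, then the Lipschitz bound gives $|\varepsilon-\varepsilon'|\le C|p-p'|$. The set of such $\varepsilon$ is thus a Lipschitz image of a subset of $\mathbb R^3$, and has measure zero in $\mathbb R^4$. So $\alpha$ is a limit of kernels for which $F$ has no zero in $\mathcal C_0$.

The kernels for which $F$ has a zero in $\mathcal C_0$ form a relatively closed set, which is therefore nowhere dense in $U$. Cover $\mathcal C$ by finitely many such neighborhoods. The kernels with a zero in $\mathcal C$ are then nowhere dense near $\alpha_0$, and hence in the whole stable set. A countable union over the sets $\mathcal C$ and the finitely many cases shows that A3 and A4 hold on a residual set. That set is dense by Baire's theorem. ∎

## References

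Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. Multivariate AR systems and mixed frequency data: g-identifiability and estimation. *Econometric Theory*, 32, 2016.

Belomestny, D., Panov, V., and Woerner, J. Low-frequency estimation of continuous-time moving average Lévy processes. *Bernoulli*, 25, 2019.

Bendory, T., Jaffe, A., Leeb, W., Sharon, N., and Singer, A. Super-resolution multi-reference alignment. *Information and Inference*, 11, 2022.

Blevins, J. R. Identifying restrictions for finite parameter continuous time models with discrete time data. *Econometric Theory*, 33:739–754, 2017.

Brockwell, P. J., Ferrazzano, V., and Klüppelberg, C. High-frequency sampling and kernel estimation for continuous-time moving average processes. *Journal of Time Series Analysis*, 34, 2013.

Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11:601–604, 2004.

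Fan, S., Gong, M., and Zhang, K. On the recoverability of causal relations from temporally aggregated i.i.d. data. In *ICML*, 2024.

Geiger, P., Zhang, K., Gong, M., Schölkopf, B., and Janzing, D. Causal inference by identification of vector autoregressive processes with hidden components. In *ICML*, 2015.

Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. Discovering temporal causal relations from subsampled data. In *ICML*, 2015.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. Causal discovery from temporally aggregated time series. In *UAI*, 2017.

Gripenberg, G., Londen, S.-O., and Staffans, O. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

Hansen, L. P. and Sargent, T. J. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 51:377–387, 1983.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

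Lukacs, E. *Characteristic Functions*. Griffin, 2nd edition, 1970.

Mlikota, M. Identifying the latent frequency of autoregressive dynamics. Also circulated as: Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026.

Palm, F. C. and Nijman, T. E. Missing observations in the dynamic regression model. *Econometrica*, 52:1415–1435, 1984.

Phillips, P. C. B. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1:351–362, 1973.

Rupniewski, M. W. Reconstruction of periodic signals from asynchronous trains of samples. *IEEE Signal Processing Letters*, 28, 2021.

Sauer, T., Yorke, J. A., and Casdagli, M. Embedology. *Journal of Statistical Physics*, 65:579–616, 1991.

Tank, A., Fox, E. B., and Shojaie, A. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 106, 2019.
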